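# A Short Proof of the Stochastic Expansions for Semi-supervised Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabortty and Dai (2022) base their theory of semi-supervised (SS) causal inference on two stochastic expansions, one for (a) the *average treatment effect* and one for (b) the *quantile treatment effect*. We give a short, self-contained proof of both. The difficult one is (b), whose original proof imports a bracketing maximal inequality and several results on Donsker classes. We replace all of these by one observation: a chain running along decreasing upper brackets has nonpositive links, so the upper tails of the links are sub-Gaussian and *no truncation is needed*. A single identity then yields both expansions. The argument covers high dimensional covariates, misspecified nuisance models and any ratio of the two sample sizes. It also halves the exponent of each logarithm in the remainder for (b).

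## 1. Introduction

In an SS study, a small *labeled* sample with observed outcomes is accompanied by a large *unlabeled* sample without them. If the treatment is recorded in both, the propensity score can be learned from the larger one. Chakrabortty and Dai (2022), henceforth CD, showed that this permits root-$n$ inference on the average treatment effect (ATE) and the quantile treatment effect (QTE) even when the outcome model is wrong. These conclusions come from their two main results, Theorems 2.1 and 3.1. Our purpose is to prove those two theorems as simply as possible.

### 1.1. Problem setup

Let $T\in\{0,1\}$ be a treatment, $X$ a vector of covariates and $Y\equiv Y(1)$ the potential outcome under treatment. Write $P$ for the law of $Z=(Y,T,X)$. This law, and the dimension of $X$, may change with $n$. Constants, such as $c>0$, and bounds on bounded functions do not.

**Assumption 1.1.** The labeled data $\mathcal L=\{Z_i:1\le i\le n\}$ and the unlabeled data $\mathcal U=\{(T_i,X_i):n<i\le n+N\}$ come from independent draws from $P$. Moreover, $T$ and $Y$ are independent given $X$, and $\pi(x):=\mathbb E(T\mid X=x)\in(c,1-c)$.

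The value $Y_i$ is available only if $T_i=1$. We impose no relation between $n$ and $N$.

*Causal parameters of interest.* The targets are $\mu_0:=\mathbb E(Y)$ and, for a fixed $\tau\in(0,1)$, the quantile $\theta_0$ determined by
$$\mathbb E\{\psi_{\theta_0}(Y)\}=0,\qquad \psi_\theta(y):=I(y<\theta)-\tau .$$
The control arm is handled by exchanging $\{Y(1),T\}$ with $\{Y(0),1-T\}$. Subtracting the expansions for the two arms gives those for the ATE and the QTE.

### 1.2. Related literature

*Doubly robust estimation.* The estimators below are cross-fitted versions of augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). The product form of their bias and the device of conditioning on the training folds are standard; see Chernozhukov et al. (2018) and Kennedy, Balakrishnan and G'Sell (2020). We use both, as do CD.

*SS inference for quantiles.* A one-step quantile estimator evaluates its nuisance functions at a point that depends on the whole sample, so conditioning alone is not enough. CD obtain the required uniform bounds from their Lemma B.1, which rests on Lemma 19.36 of van der Vaart (2000). They also invoke a Donsker theorem, a permanence theorem for Donsker classes, and Lemma 19.24 of the same book. Chakrabortty, Dai and Carroll (2022) prove a parallel expansion without treatments.

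*Bracketing inequalities.* The standard proofs of maximal inequalities under $L_2$ bracketing combine chaining with *adaptive truncation*, in which the chain is stopped at each sample point once its bracket is too wide there (Ossiander, 1987; van der Vaart, 2000; Pollard, 2002). Closest to our argument is Section 6.1 of van de Geer and Lederer (2013). They nest the brackets by running minima and maxima, as we do, and then truncate adaptively. Kämper et al. (2026) work with classes that admit nested monotone bracketing covers. The sub-Gaussian lower tail of a sum of nonnegative variables is also classical; see, e.g., Maurer (2003). We have not seen it used to remove the truncation for a general class.

### 1.3. Our contributions

(I) We prove the bracketing inequality behind the QTE expansion from one Chernoff bound and one telescoping sum (Lemma A.1). The inequality is of a known type, and the contribution is its proof. It also takes the place of every Donsker argument in CD.

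(II) We derive both theorems from one identity (Lemma A.3). No result from CD or from empirical process theory is assumed. The tools are the Markov and Cauchy–Schwarz inequalities and Taylor's formula.

(III) As a by-product, the logarithmic factors in the QTE remainder become smaller (Remark 3.2).

### 1.4. Organization of the rest of the article

Sections 2 and 3 state the results for the ATE and the QTE, with the theorems numbered as in CD. Section 4 contains a brief discussion. The proofs are in Appendix A.

## 2. SS estimation for the ATE

*Notations.* Split $\{1,\dots,n\}$ into a fixed number $K\ge2$ of folds $\mathcal I_k$, each of size $n/K$, and let $\mathcal L_k^-$ be the labeled data outside fold $k$. The averages over $\mathcal L$, fold $k$, $\mathcal U$ and $\mathcal L\cup\mathcal U$ are $\mathbb P_n$, $\mathbb P_{n,k}$, $\mathbb P_N$ and $\mathbb P_{n+N}$. For an average $\mathbb P_q$ of $q$ observations, put $\mathbb G_q:=q^{1/2}(\mathbb P_q-P)$.

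In $Pg:=\int g\,dP$ and in the $L_1(P)$ and $L_2(P)$ norms $\|g\|_1$ and $\|g\|_2$, a random function $g$ is held fixed. The supremum norm is $\|g\|_\infty$. The bracketing number $N_{[\,]}(\eta,\mathcal G)$ is the least number of brackets $[l,u]=\{g:l\le g\le u\}$ of size $\|u-l\|_2\le\eta$ that cover $\mathcal G$. Suprema and bracketing numbers of random classes are taken to be measurable. Finally, $\operatorname{Log}x:=\max(1,\log x)$.

### 2.1. The SS estimators for $\mu_0$ and their expansion

Let $\hat\pi$ be an estimator of $\pi$ computed from $\mathcal U$, and $\hat m_k$ an estimator of $m(X):=\mathbb E(Y\mid X)$ computed from $\mathcal L_k^-$. Their nonrandom targets $\pi^*$ and $m^*$ may differ from $\pi$ and $m$. The *cross-fitted* values are
$$\hat m(X_i):=\hat m_k(X_i)\quad(i\in\mathcal I_k),\qquad \hat m(X_i):=K^{-1}\textstyle\sum_k\hat m_k(X_i)\quad(i>n).\tag{1}$$
The estimator of CD is
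$$\hat\mu_{\rm SS}:=\mathbb P_{n+N}\hat m+\mathbb P_n\{T(Y-\hat m)/\hat\pi\}.$$
Throughout, $\hat D:=1/\hat\pi-1/\pi^*$. All rates are positive sequences, and they may diverge unless we say otherwise.

**Assumption 2.1.** We have $\pi^*\in(c,1-c)$, $\|\hat D\|_2=O_p(s_N)$ and $\|\hat D(Y-m^*)\|_2=O_p(b_N)$.

**Assumption 2.2.** For each $k$, $\|\hat m_k-m^*\|_1=O_p(w_{n,1})$ and $\|\hat m_k-m^*\|_2=O_p(w_{n,2})$. Also, $Y$ is integrable and $\|m-m^*\|_2=O(1)$.

**Remark 2.1.** The last sentence is implicit in CD, whose bound on their term $S_4$ uses the stronger condition $\|Y-m^*\|_2=O(1)$.

**Theorem 2.1.** *Under Assumptions 1.1, 2.1 and 2.2,*
$$\begin{aligned}\hat\mu_{\rm SS}-\mu_0={}&n^{-1}\textstyle\sum_{i=1}^n\zeta_{n,N}(Z_i)+O_p\{n^{-1/2}(w_{n,2}+b_N)+s_Nw_{n,2}\}\\&+I(\pi^*\ne\pi)\,O_p(w_{n,1})+I(m^*\ne m)\,O_p(s_N),\end{aligned}$$
*where $\zeta_{n,N}(Z):=T\{Y-m^*(X)\}/\pi^*(X)+\mathbb P_{n+N}m^*-\mu_0$. If $\pi^*=\pi$ or $m^*=m$, then $\mathbb E\{\zeta_{n,N}(Z)\}=0$.*

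## 3. SS estimation for the QTE

### 3.1. The SS estimators for $\theta_0$ and their expansion

Let $F$ and $f$ be the distribution function and density of $Y$, and put $\phi_\theta(X):=\mathbb E\{\psi_\theta(Y)\mid X\}$. Let $\hat\phi_{k,\theta}$ be an estimator of $\phi_\theta$ computed from $\mathcal L_k^-$, with nonrandom target $\phi^*_\theta$. Define $\hat\phi_\theta$ from these as in (1). Given an initial estimator $\tilde\theta$ and a density estimator $\hat f$, both of which may use all the data, the one-step estimator of CD is
$$\hat\theta_{\rm SS}:=\tilde\theta-\frac{\hat S(\tilde\theta)}{\hat f(\tilde\theta)},\qquad \hat S(\theta):=\mathbb P_{n+N}\hat\phi_\theta+\mathbb P_n\{T(\psi_\theta-\hat\phi_\theta)/\hat\pi\}.\tag{2}$$
Fix a neighborhood $\mathcal B:=[\theta_0-\varepsilon,\theta_0+\varepsilon]$ inside the parameter space. Classes and suprema indexed by $\theta$ range over $\mathcal B$ unless specified otherwise.

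**Assumption 3.1.** We have $f(\theta_0)\ge c$, and $f$ has a bounded derivative on $\mathcal B$.

**Assumption 3.2.** We have $\tilde\theta-\theta_0=O_p(u_n)$ and $\hat f(\tilde\theta)-f(\theta_0)=O_p(v_n)$, where $u_n,v_n\to0$.

**Assumption 3.3.** We have $\pi^*\in(c,1-c)$, $\|\hat D\|_2=O_p(s_N)$ and $\|\hat D\|_\infty=O_p(1)$.

**Assumption 3.4.** The functions $\phi_\theta^*$ are uniformly bounded, and $N_{[\,]}(\eta,\{\phi^*_\theta\})\le c_1\eta^{-c_2}$ for $0<\eta\le1$. Whenever $\theta_n\to\theta_0$ in probability,
$$\mathbb G_n\{T(\phi^*_{\theta_n}-\phi^*_{\theta_0})/\pi^*\}=o_p(1),\qquad \mathbb G_{n+N}(\phi^*_{\theta_n}-\phi^*_{\theta_0})=o_p(1).\tag{3}$$

**Assumption 3.5.** For each $k$, the errors $e_{k,\theta}:=\hat\phi_{k,\theta}-\phi^*_\theta$ satisfy
$$\sup_{0<\eta\le1}\eta^cN_{[\,]}(\eta,\{e_{k,\theta}\})=O_p(a_n),\qquad \sup_\theta\|e_{k,\theta}\|_j=O_p(d_{n,j})\quad(j=1,2,\infty).$$

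**Remark 3.1.** CD impose the last bracketing bound on an interval containing $(0,c]$. Since bracketing numbers decrease in $\eta$, their condition implies ours.

**Theorem 3.1.** *Suppose that Assumptions 1.1 and 3.1–3.5 hold, and that $\pi^*=\pi$ or $\phi^*=\phi$. Then*
$$\begin{aligned}\hat\theta_{\rm SS}-\theta_0={}&\{nf(\theta_0)\}^{-1}\textstyle\sum_{i=1}^n\omega_{n,N}(Z_i)+O_p\{u_n^2+u_nv_n+n^{-1/2}(\bar r_n+\bar z_{n,N})+s_Nd_{n,2}\}\\&+I(\pi^*\ne\pi)\,O_p(d_{n,1})+I(\phi^*\ne\phi)\,O_p(s_N)+o_p(n^{-1/2}).\end{aligned}$$
*Here $\omega_{n,N}(Z):=T\{\phi^*_{\theta_0}(X)-\psi_{\theta_0}(Y)\}/\pi^*(X)-\mathbb P_{n+N}\phi^*_{\theta_0}$ has mean zero and, with $\ell_n:=\operatorname{Log}a_n+\operatorname{Log}d_{n,2}^{-1}$,*
$$\bar r_n:=d_{n,2}\,\ell_n^{1/2}+n^{-1/2}d_{n,\infty}\,\ell_n,\qquad \bar z_{n,N}:=s_N(\operatorname{Log}s_N^{-1})^{1/2}+n^{-1/2}\operatorname{Log}s_N^{-1}.$$

### 3.2. Comparison of the remainders

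**Remark 3.2 (The original rates follow).** In place of $\bar r_n$ and $\bar z_{n,N}$, CD have
$$\begin{aligned}r_n&=d_{n,2}(\log a_n+\log d_{n,2}^{-1})+(n/K)^{-1/2}d_{n,\infty}\{(\log a_n)^2+(\log d_{n,2}^{-1})^2\},\\ z_{n,N}&=s_N\log s_N^{-1}+n^{-1/2}(\log s_N^{-1})^2.\end{aligned}$$
Under the usual convention that a logarithm in a rate means $\operatorname{Log}$, we always have $\bar r_n\le r_n$ and $\bar z_{n,N}\le z_{n,N}$.

With ordinary logarithms, $\bar r_n=O(r_n)$ and $\bar z_{n,N}=O(z_{n,N})$ as soon as $\log(a_n/d_{n,2})\ge c\,\ell_n^{1/2}$ and $\log s_N^{-1}\ge c$. These inequalities eventually hold whenever $d_{n,2},s_N\to0$, because Assumption 3.5 keeps $a_n$ bounded away from zero.

**Remark 3.3 (Some convention is necessary).** Let $Y$ be standard normal and independent of $(T,X)$. Take $\pi=\pi^*=1/2$, $\hat\pi=1/4$, $\hat\phi=\phi^*=\phi$, $\tilde\theta=\theta_0$ and $\hat f=f$. We may choose $s_N=a_n=1$ and set every other rate to $1/n$. Ordinary logarithms then give $z_{n,N}=0$ and predict a remainder $o_p(n^{-1/2})$. The actual remainder is $-2\mathbb P_n(T\psi_{\theta_0})/f(\theta_0)$, which has exact order $n^{-1/2}$.

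## 4. Concluding discussion

The one substantial step in these theorems is a uniform bound on an empirical process, and it becomes easy once the two tails are treated separately. A two-sided bound for a link of the chain needs control of its supremum norm, which $L_2$ brackets do not shrink. That is the reason for adaptive truncation. A one-sided bound needs only an upper bound on the link, and along decreasing brackets this upper bound is zero.

The normal limits in Corollaries 2.1 and 3.1 of CD follow from the expansions by the central limit theorem, as in that paper. We have not revisited their separate results on kernel estimators of the nuisance functions, which the two theorems do not use.

## Appendix A. Technical details

### A.1. Preliminary lemmas

In the first two lemmas, $\mathbb P_q$ is the average over $q$ independent draws from $P$.

**Lemma A.1.** *Let $\delta,M>0$, and let every $g\in\mathcal G$ satisfy $\|g\|_2\le\delta$ and $\|g\|_\infty\le M$. Suppose that $\mathcal N_j:=N_{[\,]}(2^{-j}\delta,\mathcal G)$ is finite for all $j\ge0$. For $t>0$, put $x_j:=t+j+\log(\mathcal N_0\cdots\mathcal N_j)$. With probability at least $1-4e^{-t}$,*
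$$\sup_{g\in\mathcal G}|\mathbb G_qg|\le4\delta\sum_{j\ge0}2^{-j}x_j^{1/2}+q^{-1/2}Mx_0.\tag{4}$$

The next lemma restates this for random classes. In it, $q,a,\delta$ and $M$ may depend on $n$.

**Lemma A.2.** *Let a class $\mathcal G$ and a function $h$ be determined by data independent of the sample in $\mathbb P_q$. Suppose that*
$$\sup_{0<\eta\le1}\eta^cN_{[\,]}(\eta,\mathcal G)=O_p(a),\quad \|h\|_\infty=O_p(1),\quad \sup_{g\in\mathcal G}\|hg\|_2=O_p(\delta),\quad \sup_{g\in\mathcal G}\|g\|_\infty=O_p(M).$$
*Then, with $\ell:=\operatorname{Log}a+\operatorname{Log}\delta^{-1}$,*
$$\sup_{g\in\mathcal G}|(\mathbb P_q-P)(hg)|=O_p\{\delta(\ell/q)^{1/2}+M\ell/q\}.$$

For the last lemma and the main proofs, write $W:=T/\pi^*$, $V:=T\hat D$ and $\nu_n:=n/(n+N)$. Then $T/\hat\pi=W+V$, and
$$(1-\nu_n)N^{-1}\le n^{-1},\qquad (1-\nu_n)N^{-1/2}\le n^{-1/2}.\tag{5}$$

**Lemma A.3.** *Let $\xi$ be an integrable function of $Y$, and put $g:=\mathbb E(\xi\mid X)$. Let $g^*$ and $\hat g_k=g^*+e_k$ be functions of $X$, and suppose that $g-g^*$, $e_k$ and $\hat D$ lie in $L_2(P)$. Define $\hat g$ as in (1), and set*
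$$\hat S:=\mathbb P_{n+N}\hat g+\mathbb P_n\{(W+V)(\xi-\hat g)\},\qquad S^*:=\mathbb P_{n+N}g^*+\mathbb P_n\{W(\xi-g^*)\}.$$
*Then $\hat S-S^*=K^{-1}\sum_k(A_k+B_k)$, where*
$$A_k=(\mathbb P_{n,k}-P)\{V(\xi-g^*)+(\nu_n-W-V)e_k\}+(1-\nu_n)(\mathbb P_N-P)e_k,\tag{6}$$
$$|B_k|\le\|\hat D\|_2\,(\|g-g^*\|_2+\|e_k\|_2)+\|1-\pi/\pi^*\|_\infty\|e_k\|_1.\tag{7}$$
*Moreover, if $\pi^*=\pi$ or $g^*=g$, then*
$$Pg^*+P\{W(\xi-g^*)\}=P\xi.\tag{8}$$

### A.2. Proof of Lemma A.1

We start with a one-sided Bernstein bound. Let $v\le b$ and $\|v\|_2\le\sigma$, where $b\ge0$ and $\sigma>0$. For $x>0$, take $\lambda:=\{b+\sigma(q/x)^{1/2}\}^{-1}$, so that $\lambda v\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $Pe^{\lambda v}\le\exp(\lambda Pv+\lambda^2\sigma^2)$. By Markov's inequality, $q^{1/2}\mathbb G_qv$ exceeds $q\lambda\sigma^2+x/\lambda$ with probability at most $e^{-x}$. This threshold is at most $2\sigma(qx)^{1/2}+bx$, so
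$$\Pr\big(\mathbb G_qv>2\sigma x^{1/2}+q^{-1/2}bx\big)\le e^{-x}.\tag{9}$$

For each $j\ge0$, fix a cover of $\mathcal G$ by $\mathcal N_j$ brackets of size at most $2^{-j}\delta$. Given $g\in\mathcal G$, let $\bar g_j$ be the upper end of a bracket in this cover that contains $g$. Define
$$U_j:=\min(M,\bar g_0,\dots,\bar g_j),\qquad \Delta_0:=U_0,\qquad \Delta_j:=U_j-U_{j-1}\quad(j\ge1).$$
The $U_j$ decrease and satisfy $g\le U_j\le\bar g_j$, so $\|U_j-g\|_2\le2^{-j}\delta$. For $j\ge1$ we also have $0\le-\Delta_j\le U_{j-1}-g$. Hence
$$\Delta_0\le M,\qquad \Delta_j\le0\quad(j\ge1),\qquad \|\Delta_j\|_2\le2^{1-j}\delta\quad(j\ge0).$$

As $g$ varies, $\Delta_j$ runs through at most $\mathcal N_0\cdots\mathcal N_j$ functions. Apply (9) to each of them with $x=x_j$, taking $b=M$ when $j=0$ and $b=0$ when $j\ge1$. The total failure probability is at most $\sum_{j\ge0}e^{-t-j}<2e^{-t}$. Outside this event, for every $g\in\mathcal G$ and every $J$,
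$$\begin{aligned}\mathbb G_qg&\le\mathbb G_qU_J+q^{1/2}P(U_J-g)\le\sum_{j=0}^J\mathbb G_q\Delta_j+q^{1/2}2^{-J}\delta\\&\le4\delta\sum_{j\ge0}2^{-j}x_j^{1/2}+q^{-1/2}Mx_0+q^{1/2}2^{-J}\delta,\end{aligned}$$
where the first step uses $g\le U_J$. Now let $J\to\infty$. The class $-\mathcal G$ satisfies the same hypotheses, which gives the other tail and proves (4). ∎

### A.3. Proof of Lemma A.2

Fix $C\ge1$ and condition on the data that determine $(\mathcal G,h)$. Work on the event $E_C$ that the four quantities in the hypothesis are at most $Ca$, $C$, $C\delta$ and $CM$, respectively. We apply Lemma A.1 to $h\mathcal G$, with $C\delta$ and $C^2M$ in place of $\delta$ and $M$, and with $t:=(1+c+\log C)\ell$.

A bracket $[l,u]$ for $\mathcal G$ of size at most $2^{-j}\min(\delta,1)$ gives the bracket $[\min(hl,hu),\max(hl,hu)]$ for $h\mathcal G$, of size at most $2^{-j}C\delta$. Therefore
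$$\log\mathcal N_j\le\log(Ca)+c\operatorname{Log}\delta^{-1}+cj\le(j+1)t,$$
and so $x_j\le2(j+1)^2t$. Since $\sum_{j\ge0}2^{-j}(j+1)=4$, Lemma A.1 shows that
$$\sup_{g\in\mathcal G}|\mathbb G_q(hg)|\le16C\delta(2t)^{1/2}+2C^2q^{-1/2}Mt,$$
except with conditional probability at most $4e^{-t}\le4/C$. The unconditional failure probability is thus at most $\Pr(E_C^c)+4/C$. Its upper limit in $n$ tends to zero as $C\to\infty$. ∎

### A.4. Proof of Lemma A.3

By (1), $\hat S-S^*$ is the average over $k$ of
$$\mathbb P_{n,k}\{V(\xi-g^*)+(\nu_n-W-V)e_k\}+(1-\nu_n)\mathbb P_Ne_k.$$
Centering the two averages gives $A_k$ and leaves
$$B_k=P\{V(\xi-g^*-e_k)+(1-W)e_k\}=P\{\pi\hat D(g-g^*-e_k)+(1-\pi/\pi^*)e_k\}.$$
The second equality follows by conditioning on $X$, using Assumption 1.1. The Cauchy–Schwarz inequality now gives (7). By the same conditioning, the two sides of (8) differ by $P\{(\pi/\pi^*-1)(g-g^*)\}$, which vanishes in either case. ∎

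### A.5. Proof of Theorem 2.1

Use Lemma A.3 with $(\xi,g^*,\hat g_k)=(Y,m^*,\hat m_k)$. Then $\hat S=\hat\mu_{\rm SS}$ and $S^*-\mu_0=n^{-1}\sum_i\zeta_{n,N}(Z_i)$. The claim about the mean is (8), and (7) gives
$$B_k=O_p(s_Nw_{n,2})+I(m^*\ne m)O_p(s_N)+I(\pi^*\ne\pi)O_p(w_{n,1}).$$

It remains to bound $A_k$. If $h$ is determined by data independent of the sample in $\mathbb P_q$, then the conditional mean of $|(\mathbb P_q-P)h|$ is at most $\min(q^{-1/2}\|h\|_2,\,2\|h\|_1)$. By the conditional Markov inequality, any $O_p$ bound on this minimum holds for $(\mathbb P_q-P)h$ too. We apply this to the three parts of (6):

- On fold $k$, given $(\mathcal L_k^-,\mathcal U)$, use $\|V(Y-m^*)+(\nu_n-W)e_k\|_2=O_p(b_N+w_{n,2})$.
- On fold $k$, given $(\mathcal L_k^-,\mathcal U)$, use $\|Ve_k\|_1\le\|\hat D\|_2\|e_k\|_2=O_p(s_Nw_{n,2})$.
- On $\mathcal U$, given $\mathcal L_k^-$, use $\|e_k\|_2=O_p(w_{n,2})$ and (5).

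Together they give $A_k=O_p\{n^{-1/2}(b_N+w_{n,2})+s_Nw_{n,2}\}$. ∎

### A.6. Proof of Theorem 3.1

Use Lemma A.3 with $(\xi,g^*,\hat g_k)=(\psi_\theta,\phi^*_\theta,\hat\phi_{k,\theta})$, and write $\hat S(\theta)$, $S^*(\theta)$, $A_k(\theta)$ and $B_k(\theta)$ for its terms. This $\hat S(\theta)$ agrees with (2), and $-S^*(\theta_0)=n^{-1}\sum_i\omega_{n,N}(Z_i)$. By (8), $\omega_{n,N}$ has mean zero and
$$S^*(\theta)=F(\theta)-F(\theta_0)+(\mathbb P_{n+N}-P)\phi^*_\theta+(\mathbb P_n-P)\{W(\psi_\theta-\phi^*_\theta)\}.\tag{10}$$
The averaged functions are bounded, so $S^*(\theta_0)=O_p(n^{-1/2})$.

*Step 1: uniform bounds.* A density with a bounded derivative on $\mathcal B$ is bounded there, so $F$ is Lipschitz on $\mathcal B$. Also,
$$\|\psi_\theta-\psi_{\theta'}\|_2^2=|F(\theta)-F(\theta')|.$$
Since $\psi_\theta$ increases with $\theta$, consecutive points of a grid in $\mathcal B$ provide brackets, and $N_{[\,]}(\eta,\{\psi_\theta\})=O(\eta^{-2})$ for $0<\eta\le1$.

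Put $\delta_n:=(u_n+n^{-1})^{1/4}$. Then $\delta_n\to0$, $\operatorname{Log}\delta_n^{-1}=O(\log n)$, and $|\tilde\theta-\theta_0|\le\delta_n^2\le\varepsilon$ with probability tending to one. Under Assumptions 3.3–3.5, Lemma A.2 applies to each row below. In every row, $(\mathcal G,h)$ is independent of the sample.

| Sample | $h$ | $\mathcal G$ | $(a,\delta,M)$ | Resulting bound |
|---|---|---|---|---|
| fold $k$ | $\nu_n-W-V$ | $\{e_{k,\theta}\}$ | $(a_n,d_{n,2},d_{n,\infty})$ | $O_p(n^{-1/2}\bar r_n)$ |
| $\mathcal U$ | $1$ | $\{e_{k,\theta}\}$ | $(a_n,d_{n,2},d_{n,\infty})$ | $(1-\nu_n)^{-1}O_p(n^{-1/2}\bar r_n)$, by (5) |
| fold $k$ | $V$ | $\{\psi_\theta\}$ or $\{\phi^*_\theta\}$ | $(1,s_N,1)$ | $O_p(n^{-1/2}\bar z_{n,N})$ |
| $\mathcal L$ | $W$ | $\{\psi_\theta-\psi_{\theta_0}:\lvert\theta-\theta_0\rvert\le\delta_n^2\}$ | $(1,\delta_n,1)$ | $o_p(n^{-1/2})$ |

*Step 2: linearization.* The first three rows bound $A_k(\theta)$ uniformly in $\theta$, and (7) does the same for $B_k(\theta)$. Hence $\hat S(\tilde\theta)-S^*(\tilde\theta)=O_p(\rho_n)$, where
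$$\rho_n:=n^{-1/2}(\bar r_n+\bar z_{n,N})+s_Nd_{n,2}+I(\pi^*\ne\pi)\,d_{n,1}+I(\phi^*\ne\phi)\,s_N.$$
The fourth row and (3) show that the centered averages in (10) change by $o_p(n^{-1/2})$ when $\theta$ moves from $\theta_0$ to $\tilde\theta$. Taylor's formula for $F$ then gives
$$\hat S(\tilde\theta)=S^*(\theta_0)+f(\theta_0)(\tilde\theta-\theta_0)+R,\qquad R=O_p(\rho_n+u_n^2)+o_p(n^{-1/2}).$$

*Step 3: the one-step update.* Substituting this into (2) yields the identity
$$\hat\theta_{\rm SS}-\theta_0+\frac{S^*(\theta_0)}{f(\theta_0)}=\Big\{1-\frac{f(\theta_0)}{\hat f(\tilde\theta)}\Big\}\Big\{\tilde\theta-\theta_0+\frac{S^*(\theta_0)}{f(\theta_0)}\Big\}-\frac{R}{\hat f(\tilde\theta)}.$$
By Assumptions 3.1 and 3.2, $1/\hat f(\tilde\theta)=O_p(1)$, and the two factors in braces are $O_p(v_n)$ and $O_p(u_n+n^{-1/2})$. Since $v_n\to0$, the right-hand side is $O_p(u_nv_n+u_n^2+\rho_n)+o_p(n^{-1/2})$. This is the asserted expansion. ∎
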